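\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Sy}{\mathbb S}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathsf A}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title[Numeraire Invariant Martingale Transport]{Numeraire Invariant Martingale Transport and the Affine Normal Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

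\begin{abstract}
Huesmann and Stebegg identified the changes of numeraire as the martingale preserving symmetries of martingale optimal transport on the line. These symmetries alter the cost, and the standard interpolation, the Bass martingale, depends on the unit of account. We construct an interpolation in $\R^d$ which does not. Among smooth running rewards with negative definite Hessian in the covariance $\sigma\sigma^\top$, only $|\det\sigma|^{1/(d+1)}$ has a numeraire invariant notion of local optimality, up to scaling and terms fixed by the marginals. For this reward we prove a Brenier type theorem. Between irreducible, full-dimensional marginals with finite first moments there is a unique optimizer among all c\`adl\`ag martingales. It is a continuous diffusion, it commutes with every change of numeraire, and its covariance is the inverse Blaschke metric of a convex hypersurface moving by the affine normal flow. On the line, uniqueness holds for all marginals in convex order.
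\end{abstract}

\maketitle

\section{Introduction}

Let $\mu$ and $\nu$ be probabilities on $\R^d$ with finite first moments which increase in convex order. Write $\M(\mu,\nu)$ for the class of c\`adl\`ag martingales $(M_t)_{t\in[0,1]}$ with $M_0\sim\mu$ and $M_1\sim\nu$. For a \emph{reward function} $L$, martingale optimal transport (MOT) in continuous time asks to maximize
$$\E\int_0^1L(M_t,a_t)\,dt$$
over $\M(\mu,\nu)$, where $a_t$ is the density of the absolutely continuous part of the quadratic variation $[M]$. A main purpose of this problem is to single out a canonical martingale with the given marginals. The usual choice is $L=\tr\sqrt a$, which leads to Bass martingales \cite{BBHK,BBST}.

Huesmann and Stebegg \cite{HS} determined the monotonicity preserving transformations of MOT on the line, and found that those which preserve martingales are the changes of numeraire. In $\R^d$, a \emph{change of numeraire} is a matrix $G\in GL_{d+1}(\R)$. It defines an affine function $h$ and a map $T$ on $\{h>0\}$ by
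$$G(x,1)=h(x)\,(T(x),1).$$
If $h>0$ $\nu$-a.s.\ and $\nu(h)=1$, it turns $M\in\M(\mu,\nu)$ into the martingale
\begin{equation}\label{eq:CN}
M'=T(M)\quad\text{under}\quad d\P'=h(M_1)\,d\P ,
\end{equation}
with marginals $\mu'=T_*(h\mu)$ and $\nu'=T_*(h\nu)$. The martingales $M$ and $M'$ describe one market in two units of account. Nevertheless, calibrating a Bass martingale to an exchange rate and to its reciprocal gives two different models in general \cite{BLO,BPR}. In this article we find the transport problem which is invariant under the whole group, and we solve it.

The first result says that there is only one candidate. Put
$$\Lambda(a):=(d+1)(\det a)^{\frac1{2d+2}},$$
and let $\Sy_{++}$ be the cone of positive definite matrices. In analogy with $c$-monotone sets, we call a smooth local volatility model \emph{$L$-monotone} if it cannot be improved by modifications in small regions of space-time (Definition \ref{def:model}).

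\begin{theorem}\label{thm:rigid}
Let $U\subseteq\R^d$ be open and convex, and let $L:U\times\Sy_{++}\to\R$ be smooth with negative definite Hessian in $a$. Then every change of numeraire maps $L$-monotone models to $L$-monotone models if and only if
$$L(x,a)=c\,\Lambda(a)+\tr\big(D^2f(x)\,a\big)+\ell(x)$$
with $c>0$, $f$ smooth and $\ell$ affine.
\end{theorem}

The last two terms have no influence on local optimality. We are thus led to
\begin{equation}\label{eq:P}
V(\mu,\nu):=\sup_{M\in\M(\mu,\nu)}R(M),\qquad R(M):=\E\int_0^1\Lambda(a_t)\,dt.\tag{\sf{MOT}$_\Lambda$}
\end{equation}
For $d=1$ and $dM=\sigma\,dW$ the reward is $2\,\E\int_0^1|\sigma_t|^{1/2}dt$.

The solution of \eqref{eq:P} comes from affine differential geometry. A \emph{potential} is a lower semicontinuous convex function $\psi:\R^d\to(-\infty,\infty]$ such that $\Omega_\psi:=\operatorname{int}\{\psi<\infty\}$ is nonempty and $\psi\ge\ell+\eps|\cdot|$ for some affine $\ell$ and some $\eps>0$. Moving the boundary of the epigraph of the conjugate $\psi^*$ along its affine normal produces convex functions $(\psi_\tau)_{\tau\ge0}$. They are smooth on $\Omega_\psi$ for $\tau>0$ and solve
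\begin{equation}\label{eq:flow}
\partial_\tau\psi_\tau=-\tfrac{d+2}2\,(\det D^2\psi_\tau)^{-\frac1{d+2}},\qquad\psi_0=\psi,
\end{equation}
see Section \ref{sec:flow}. We call a martingale $M$ a \emph{Blaschke martingale with potential $\psi$} if it is continuous on $[0,1]$, stays in $\Omega_\psi$ on $[0,1)$, and satisfies there
\begin{equation}\label{eq:SDE}
d[M]_t=\A\big(D^2\psi_{1-t}(M_t)\big)\,dt,\qquad\A(P):=(\det P)^{-\frac1{d+2}}P^{-1}.
\end{equation}
The matrix in \eqref{eq:SDE} is the inverse of the Blaschke metric of the moving hypersurface. It is smooth and positive definite, so $M$ is a Markov diffusion whose law is determined by $\psi$ and the law of $M_0$.

We call $(\mu,\nu)$ \emph{irreducible} (cf.\ \cite{DT}) if the closed convex hull of $\operatorname{supp}\nu$ has nonempty interior $I$ and some martingale coupling $\mu(dx)\pi_x(dy)$ of $\mu$ and $\nu$ satisfies $\overline{\operatorname{conv}}\operatorname{supp}\pi_x=\bar I$ for $\mu$-a.e.\ $x$.

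\begin{theorem}\label{thm:main}
Let $\mu,\nu$ have finite first moments and increase in convex order.
\begin{enumerate}[(1)]
\item The problem \eqref{eq:P} has a maximizer, and
$$V(\mu,\nu)=\inf\{\nu(\psi)-\mu(\psi_1):\psi\text{ a Lipschitz potential on }\R^d\}<\infty .$$
\item If $(\mu,\nu)$ is irreducible, the maximizer is unique in law and is a Blaschke martingale. Its potential is unique up to affine functions, and $\Omega_\psi=I$.
\item If $d=1$, the maximizer is always unique in law. Conditionally on starting in an irreducible component it is a Blaschke martingale, and outside the components it is constant.
\item Conversely, a Blaschke martingale in $\M(\mu,\nu)$ with potential $\psi$ is the unique maximizer, provided that $\psi\in L^1(\mu)$ or $d=1$.
\item Under any change of numeraire \eqref{eq:CN}, $M$ is a maximizer for $(\mu,\nu)$ if and only if $M'$ is a maximizer for $(\mu',\nu')$.
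\end{enumerate}
\end{theorem}

The marginals may be atomic or singular, and the competitors may jump. Continuity of the optimizer and smoothness of its volatility are conclusions. This needs an argument, because $\Lambda$ is sublinear and does not penalize jumps. The optimizers include the Bachelier model, the Black--Scholes model on a deterministic clock, and a martingale attached to the Cheng--Yau affine sphere of any bounded convex domain (Section \ref{sec:ex}).

The link between \eqref{eq:P} and \eqref{eq:flow} is the following formula for the affine normal flow of a noncompact convex hypersurface.

\begin{theorem}\label{thm:rep}
For every potential $\psi$, $\tau>0$ and $x\in\Omega_\psi$,
$$\psi_\tau(x)=\inf\Big\{\E\Big[\psi(M_\tau)-\int_0^\tau\Lambda(a_t)\,dt\Big]:M\text{ a martingale on }[0,\tau],\ \E M_0=x\Big\}.$$
\end{theorem}

\subsection{Related literature}
The change of numeraire entered MOT in \cite{CLM} and was characterized in \cite{HS}. In \cite{BLO,BPR} it is used to pass between the arithmetic and the geometric martingale Benamou--Brenier problem. By \cite{BLO}, geometric Brownian motion is the only process which is a Bass martingale in both senses. The model for Theorem \ref{thm:main}(2) is the theorem of \cite{BBST}, which identifies the optimizers for $\tr\sqrt a$ and irreducible marginals with Bass martingales. Our normalization of dual sequences and our way of integrating the dual optimizer follow \cite{BNT,BBST}. The reward $\tr\sqrt a$ reduces to a static problem with a Gaussian reference measure, and no such reduction is used here. Duality for convex coercive costs in continuous time was established in \cite{TT,HT}.

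Backhoff-Veraguas and Zhang \cite{BZ} optimize $\E\int|\sigma_t|^pdt$ for $d=1$, $\mu$ a Dirac mass and $\nu$ a Bernoulli law. They observe that $p=1/2$ has an exceptionally explicit solution. This is an instance of \eqref{eq:P}, and Theorem \ref{thm:rigid} gives a reason why this exponent is special.

The affine normal flow of compact hypersurfaces is treated in \cite{Chow,ST,An}. For the noncompact case we rely on the regularity theorem of Loftin and Tsui \cite{LT1,LT2}. Control representations of Monge--Amp\`ere equations and of curvature flows go back to \cite{Ga} and \cite{SoTo}, among others. Theorem \ref{thm:rigid} is similar in spirit to the characterization of the affine flow by its invariances in \cite{AGLM}.

\subsection{Outline}
Section \ref{sec:prel} collects estimates for the reward and the facts on the flow that we use. Section \ref{sec:rep} proves Theorem \ref{thm:rep} and derives a volume bound from it. Theorem \ref{thm:main} is proved in Section \ref{sec:opt} and Theorem \ref{thm:rigid} in Section \ref{sec:rigid}. Section \ref{sec:open} describes what remains open.

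\section{Preliminaries}\label{sec:prel}

\subsection{Martingales and Their Rewards}
Martingales are c\`adl\`ag and may live on any stochastic basis satisfying the usual conditions. For a martingale on $[0,\tau]$ we put $R(M)=\E\int_0^\tau\Lambda(a_t)dt$. For $Z\in L^1(\F_\tau)$ we write $R(Z)$ for the reward of the martingale $\E[Z|\F_t]$. Further, $a:P=\tr(aP)$ and
$$\theta:=\frac{d+2}{2d+2},\qquad H(P):=\frac{d+2}2(\det P)^{-\frac1{d+2}}\quad(P\in\Sy_{++}).$$
The function $\Lambda$ is concave on the positive semidefinite matrices and has negative definite Hessian on $\Sy_{++}$. Its gradient at $\A(P)$ is $P/2$. This gives
\begin{equation}\label{eq:young}
\Lambda(a)\le H(P)+\tfrac12\,a:P,\qquad\text{with equality iff }a=\A(P).
\end{equation}
Note also that $DH(P)=-\frac12\A(P)$ and that $\A$ is a bijection of $\Sy_{++}$.

\begin{lemma}\label{lem:est}
There is $C=C(d)$ such that, for martingales $M,N$ on $[0,\tau]$ with a common stochastic basis and any orthonormal basis $v_1,\dots,v_d$ of $\R^d$,
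\begin{align}
R(M)&\le C\tau^\theta\prod_{i=1}^d\|v_i\cdot(M_\tau-M_0)\|_1^{\frac1{d+1}},\label{eq:upper}\\
|R(M)-R(N)|&\le C\tau^\theta\Big(\|M_\tau-N_\tau\|_1\big(\|M_\tau\|_1+\|N_\tau\|_1\big)^{d-1}\Big)^{\frac1{d+1}}.\label{eq:cont}
\end{align}
\end{lemma}

\begin{proof}
Let $X$ be a martingale in dimension at most $2d$, and let $b$ be the trace of its covariance density. Burkholder's weak type inequality \cite{Bu} gives
$$\P\Big(\int_0^\tau b\,dt>\lambda^2\Big)\le C\|X_\tau-X_0\|_1/\lambda .$$
Hence $\E(\int_0^\tau b\,dt)^{p/2}\le C\|X_\tau-X_0\|_1^p$ for $p=\frac d{d+1}<1$. For $d$ such martingales $X^i$, H\"older's inequality in $t$ and then in $\omega$ yields
\begin{equation}\label{eq:holder}
\E\int_0^\tau\prod_{i=1}^d(b^i_t)^{\frac1{2d+2}}dt\le\tau^\theta\prod_{i=1}^d\Big(\E\Big(\int_0^\tau b^i_t\,dt\Big)^{p/2}\Big)^{1/d}\le C\tau^\theta\prod_{i=1}^d\|X^i_\tau-X^i_0\|_1^{\frac1{d+1}}.
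\end{equation}
With $X^i=v_i\cdot M$ and Hadamard's inequality this is \eqref{eq:upper}.

Next, take the square root of the covariance density of the pair $(M,N)$. Its two blocks of rows $\sigma,\sigma'\in\R^{d\times2d}$ are such that $M$, $N$ and $M-N$ have densities $\sigma\sigma^\top$, $\sigma'\sigma'^\top$ and $(\sigma-\sigma')(\sigma-\sigma')^\top$. Since $(\det\sigma\sigma^\top)^{1/2}$ is the norm of the exterior product of the rows of $\sigma$,
$$|\Lambda(\sigma\sigma^\top)-\Lambda(\sigma'\sigma'^\top)|\le C\big(|\sigma-\sigma'|(|\sigma|+|\sigma'|)^{d-1}\big)^{\frac1{d+1}}.$$
Now apply \eqref{eq:holder} with $X^1=M-N$ and $X^i=(M,N)$ for $i\ge2$.
\end{proof}

We say that $\psi$ is \emph{coercive} if $\psi\ge\eps|\cdot|-C$ for some $\eps>0$ and $C$. By \eqref{eq:upper}, $R(Z)$ grows sublinearly in $\|Z\|_1$. So in this case
\begin{equation}\label{eq:coerc}
\E\psi(Z)-R(Z)\ge\tfrac\eps2\|Z\|_1-C',\qquad C'=C'(d,\tau,\eps,C).
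\end{equation}

\subsection{The Affine Normal Flow}\label{sec:flow}
Let $B\subseteq\R^{d+1}$ be a compact convex body with smooth, positively curved boundary. Under the affine normal flow, which we run at speed $\frac{d+2}2$, it evolves smoothly until a finite time $\tau_B$ \cite{Chow,ST,An}. Let $s^B_\tau(x)$ be the support function of the evolved body, evaluated at $(x,-1)$. Then $s^B$ is smooth on $[0,\tau_B)\times\R^d$, grows at most linearly in $x$, and satisfies $D^2s^B\in\Sy_{++}$ and $\partial_\tau s^B=-H(D^2s^B)$. The flow preserves inclusions. An ellipsoid shrinks homothetically to its centre, in a time which tends to infinity with its volume.

Let $\psi$ be a potential. The epigraph $K$ of $\psi^*$ is an unbounded closed convex set with nonempty interior which contains no line. Its support function at $(x,-1)$ is $\psi(x)$. Choose bodies $B_i$ as above which increase to $\operatorname{int}K$.

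\begin{theorem}[{\cite{LT1}, \cite[Proposition 5.1 and Theorem 5.1]{LT2}}]\label{thm:LT}
We have $\tau_{B_i}\to\infty$, and the increasing limit $\psi_\tau(x):=\lim_is^{B_i}_\tau(x)$ is attained in $C^\infty_{\rm loc}((0,\infty)\times\Omega_\psi)$. In particular, $D^2\psi_\tau\in\Sy_{++}$ and \eqref{eq:flow} holds on $(0,\infty)\times\Omega_\psi$.
\end{theorem}

The limit defines $\psi_\tau$ on all of $\R^d$ and does not depend on the sequence $(B_i)$. As a supremum, $(\tau,x)\mapsto\psi_\tau(x)$ is lower semicontinuous on $[0,\infty)\times\R^d$, convex in $x$ and nonincreasing in $\tau$. In particular $\psi_\tau\uparrow\psi$ as $\tau\downarrow0$. The map $\psi\mapsto\psi_\tau$ is monotone and commutes with adding affine functions.

If $p\in\operatorname{int}\{\psi^*<\infty\}$, then $\operatorname{int}K$ contains ellipsoids of arbitrarily large volume with centres in $\{p\}\times\R$. Therefore
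\begin{equation}\label{eq:slope}
\inf_x\big(\psi_\tau(x)-p\cdot x\big)>-\infty\qquad\text{for all }p\in\operatorname{int}\{\psi^*<\infty\}\text{ and }\tau\ge0 .
\end{equation}
In particular $\psi_\tau$ is coercive if $\psi$ is.

Suppose that $f$ is smooth with $D^2f\in\Sy_{++}$ and $\partial_tf=H(D^2f)$. For a martingale $M$, It\^o's formula reads
\begin{equation}\label{eq:ito}
f(t,M_t)-\int_0^t\Lambda(a_s)\,ds=f(0,M_0)+\int_0^t\nabla f(s,M_{s-})\cdot dM_s+\Gamma_t ,
\end{equation}
where, with $[M]^{sc}$ the singular continuous part of $[M]$,
\begin{align*}
\Gamma_t={}&\int_0^t\Big(H(D^2f)+\tfrac12a_s:D^2f-\Lambda(a_s)\Big)ds+\tfrac12\int_0^tD^2f:d[M]^{sc}_s\\
&+\sum_{s\le t}\Big(f(s,M_s)-f(s,M_{s-})-\nabla f(s,M_{s-})\cdot\Delta M_s\Big).
\end{align*}
By \eqref{eq:young} and convexity, all three terms are nondecreasing. Moreover, $\Gamma$ vanishes if and only if $M$ is continuous and $d[M]=\A(D^2f)\,dt$.

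\begin{lemma}\label{lem:verif}
Let $\psi$ be a potential, $M$ a martingale on $[0,\tau]$, and put $N_t:=\psi_{\tau-t}(M_t)-\int_0^t\Lambda(a_s)ds$. Then $N_\kappa\le\E[N_{\kappa'}|\F_\kappa]$ for all stopping times $\kappa\le\kappa'\le\tau$.
\end{lemma}

\begin{proof}
For $f(t,x)=s^{B_i}_{\tau-t}(x)$ with $i$ large, the left side of \eqref{eq:ito} is a local submartingale. It is of class (D) by linear growth and \eqref{eq:upper}, hence a submartingale. Let $i\to\infty$ and use monotone convergence.
\end{proof}

\section{The Affine Normal Flow via Martingales}\label{sec:rep}

For lower semicontinuous convex $\psi:\R^d\to(-\infty,\infty]$ with $\Omega_\psi\neq\emptyset$, let $Q_\tau\psi(x)$ denote the infimum in Theorem \ref{thm:rep}. Constant martingales give $Q_\tau\psi\le\psi$. Mixing two martingales with an initial coin toss shows that $Q_\tau\psi$ is convex. If $\psi$ is a potential, Lemma \ref{lem:verif} and Jensen's inequality give
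\begin{equation}\label{eq:easy}
\psi_\tau\le Q_\tau\psi .
\end{equation}
We prove the opposite inequality first for Lipschitz potentials.

\begin{lemma}\label{lem:lip}
Let $\psi:\R^d\to\R$ be a Lipschitz potential, $\xi$ an integrable random vector and $W$ an independent Brownian motion. There are martingales $M^k=\xi+\int\sigma^kdW$ in the filtration of $(\xi,W)$, with $\sigma^k$ symmetric positive semidefinite, such that
$$\E\psi(M^k_\tau)-R(M^k)\to\E\psi_\tau(\xi).$$
\end{lemma}

\begin{proof}
We may assume that $\psi$ is coercive. The convex set $J=\{\psi^*<\infty\}$ is bounded, and $\psi(x)\le\psi(0)+\sup_{p\in J}p\cdot x$. Applying \eqref{eq:slope} to arbitrarily fine finite nets in $\operatorname{int}J$, we get
\begin{equation}\label{eq:sublin}
0\le\psi(x)-\psi_\tau(x)=o(|x|)\qquad(|x|\to\infty).
\end{equation}
Solve $dX=\A(D^2\psi_{\tau-t}(X))^{1/2}dW$, $X_0=\xi$, up to the time
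$$\zeta_k=(\tau-\tfrac1k)\wedge\inf\{t:|X_t|\ge k\}.$$
Let $M^k$ be the stopped process and $Z_k=X_{\zeta_k}$. By \eqref{eq:ito},
$$\E\psi_{\tau-\zeta_k}(Z_k)-R(M^k)=\E\psi_\tau(\xi).$$
Since $\psi_{\tau-\zeta_k}\ge\psi_\tau$ and $\psi_\tau$ is coercive, \eqref{eq:coerc} shows that $\|Z_k\|_1$ is bounded.

Given $\eta>0$, use \eqref{eq:sublin} to choose $m$ with $\psi-\psi_\tau\le\eta|x|$ for $|x|\ge m$. If $k\ge m$ and $|Z_k|<m$, then $\zeta_k=\tau-\frac1k$. Thus
$$0\le\E\big[\psi(Z_k)-\psi_{\tau-\zeta_k}(Z_k)\big]\le\eta\|Z_k\|_1+\sup_{|x|\le m}(\psi-\psi_{1/k})(x).$$
The supremum tends to zero by Dini's theorem, and $\eta$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rep}]
We may assume $\psi\ge\eps|\cdot|-C$. For $k\ge\eps$ the functions $\psi^k(y)=\min_z(\psi(z)+k|y-z|)$ are Lipschitz potentials with $\eps|\cdot|-C\le\psi^k\le\psi$. Lemma \ref{lem:lip} provides $Z_k$ with mean $x$ and
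$$\E\psi^k(Z_k)-R(Z_k)\le\psi^k_\tau(x)+\tfrac1k\le\psi_\tau(x)+\tfrac1k .$$
By \eqref{eq:coerc} and \eqref{eq:upper}, both $\|Z_k\|_1$ and $\E\psi^k(Z_k)$ are bounded. Choose $Z_k'$, a measurable function of $Z_k$, with $\psi^k(Z_k)=\psi(Z_k')+k|Z_k-Z_k'|$. Then $\|Z_k-Z'_k\|_1=O(1/k)$, so \eqref{eq:cont} gives
$$Q_\tau\psi(\E Z_k')\le\E\psi(Z_k')-R(Z_k')\le\psi_\tau(x)+o(1).$$
The convex function $Q_\tau\psi$ is finite on $\Omega_\psi$, hence continuous at $x$. So $Q_\tau\psi(x)\le\psi_\tau(x)$, and \eqref{eq:easy} finishes the proof.
\end{proof}

We need three further properties of $Q_\tau$. In the first two, $\psi$ is lower semicontinuous and convex with $\Omega_\psi\ne\emptyset$, but is not assumed to be a potential.

\begin{lemma}\label{lem:usc}
If potentials $\psi^n$ converge to $\psi$ pointwise on $\Omega_\psi$, then $\limsup_n\psi^n_1\le Q_1\psi$ on $\Omega_\psi$.
\end{lemma}

\begin{proof}
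Let $M$ be a martingale with mean $x\in\Omega_\psi$ and $\E\psi(M_1)<\infty$. Choose finite $\sigma$-fields $\mathcal G_j\subseteq\F_1$ with $\E[M_1|\mathcal G_j]\to M_1$ in $L^1$. The variable $Z_j=(1-\frac1j)\E[M_1|\mathcal G_j]+\frac1jx$ takes finitely many values, all in $\Omega_\psi$. By \eqref{eq:easy} and Jensen's inequality,
$$\limsup_n\psi_1^n(x)\le\E\psi(Z_j)-R(Z_j)\le(1-\tfrac1j)\E\psi(M_1)+\tfrac1j\psi(x)-R(Z_j).$$
By \eqref{eq:cont} the right side tends to $\E\psi(M_1)-R(M)$.
\end{proof}

\begin{lemma}\label{lem:vol}
Let $\tau>0$ and let $\ell$ be affine with $\ell\le Q_\tau\psi$ on $\Omega_\psi$. Then
$$\vol\{\psi\le\ell+r\}\le C(d)\,(r/\tau^\theta)^{d+1}\qquad\text{for all }r>0 .$$
In particular, $\psi$ is a potential.
\end{lemma}

\begin{proof}
Let $S$ be a compact convex subset of $\{\psi\le\ell+r\}$ of positive volume. By John's theorem, $S$ contains an ellipsoid $\{x+Ey:|y|\le1\}$ with $|\det E|\ge c\vol S$. Put $M_t=x+EW_{(t/\tau)\wedge\kappa}$, where $\kappa$ is the exit time of the Brownian motion $W$ from the unit ball. Then $R(M)=c'\tau^\theta|\det E|^{1/(d+1)}$ with $c'=c'(d)>0$. The bound follows from
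$$\ell(x)\le Q_\tau\psi(x)\le\ell(x)+r-R(M).$$
A convex set of positive finite volume is bounded. So $\psi-\ell$ has bounded sublevel sets and is coercive.
\end{proof}

The next lemma is a version of the boundary behaviour in \cite[Propositions 5.2 and 5.3]{LT2} which is locally uniform in time. It results from the gap between the exponent $d+1$ in Lemma \ref{lem:vol} and the dimension $d$.

\begin{lemma}\label{lem:steep}
Let $\psi$ be a potential and $z\in\partial\Omega_\psi$. There is $v\in\mathbb Q^d$ such that $v\cdot\nabla\psi_{\tau_k}(x_k)\to+\infty$ whenever $(\tau_k,x_k)\in(0,1]\times\Omega_\psi$ converges to $(\tau,z)$ with $\tau>0$.
\end{lemma}

\begin{proof}
We may assume that $\psi$ is coercive. We first claim that
\begin{equation}\label{eq:bdry}
\liminf_k\psi_1(x_k)\ge\psi(z).
\end{equation}
It suffices to consider a subsequence along which $\psi_1(x_k)$ is bounded above. Let $M^k$ attain $\psi_1(x_k)$ in Theorem \ref{thm:rep} up to $1/k$. Then $M^k$ lives in $\bar\Omega_\psi$, and $\|M^k_1\|_1$ is bounded by \eqref{eq:coerc}. If $n$ is an inner unit normal of $\Omega_\psi$ at $z$, the martingale $n\cdot(M^k-z)$ is nonnegative. Hence
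$$\|n\cdot(M_1^k-M_0^k)\|_1\le2n\cdot(x_k-z)\to0,$$
and $R(M^k)\to0$ by \eqref{eq:upper}. As $\E\psi(M^k_1)\ge\psi(x_k)$, the claim follows from lower semicontinuity of $\psi$.

Fix a closed ball $B\subseteq\Omega_\psi$ with centre $x_0$ and radius $\delta$. Let $\ell_k$ be the tangent of $\psi_{\tau_k}$ at $x_k$, and let $p_k$ be its slope. Then $\ell_k\le\psi\le C$ on $B$, while $\ell_k(x_k)\ge\psi_1(x_k)\ge-C$. This gives
\begin{equation}\label{eq:dir}
p_k\cdot(x_k-x_0)\ge\delta|p_k|-2C .
\end{equation}
Suppose that $p_k$ has a bounded subsequence. Along a further subsequence, $\ell_k$ converges to an affine $\ell\le\psi_{\tau/2}\le\psi$, and $\ell(z)=\psi(z)$ by \eqref{eq:bdry}. By convexity, $\{\psi\le\ell+r\}$ contains $z+cr(B-z)$ for some $c>0$ and all small $r$. Its volume is therefore at least of order $r^d$, which contradicts Lemma \ref{lem:vol}. So $|p_k|\to\infty$. By \eqref{eq:dir}, any rational $v$ with $|v-(z-x_0)|<\delta/2$ has the stated property.
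\end{proof}

\section{Optimal Martingales}\label{sec:opt}

The proof of Theorem \ref{thm:main} rests on three propositions. The first identifies Blaschke martingales as the equality cases of Lemma \ref{lem:verif}. The second gives existence and duality, and the third constructs the potential.

\subsection{Blaschke Martingales}

\begin{proposition}\label{prop:eq}
Let $\psi$ be a potential and $M$ a martingale on $[0,1]$ with $M_0\in\Omega_\psi$ a.s. Then $M$ is a Blaschke martingale with potential $\psi$ if and only if
\begin{equation}\label{eq:equal}
\E\Big[\psi(M_1)-\int_0^1\Lambda(a_t)\,dt\,\Big|\,\F_0\Big]=\psi_1(M_0)\quad\text{a.s.}
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $\psi$ is coercive. Exhaust $\Omega_\psi$ by bounded open sets $U_k$ with $\bar U_k\subseteq U_{k+1}$. Conditioning on $M_0\in U_j$ and relabelling, we may assume $M_0\in U_1$. Let $N$ be as in Lemma \ref{lem:verif} with $\tau=1$, and put
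$$f(t,x)=\psi_{1-t}(x),\qquad\zeta_k=(1-\tfrac1k)\wedge\inf\{t:M_t\notin U_k\},\qquad\zeta=\lim_k\zeta_k .$$

Let $M$ be a Blaschke martingale. Then $\zeta=1$, and $\E[N_{\zeta_k}|\F_0]=N_0$ by \eqref{eq:ito}. The function $f$ is lower semicontinuous and bounded below, so Fatou's lemma gives $\E[N_1|\F_0]\le N_0$. Together with Lemma \ref{lem:verif} this is \eqref{eq:equal}.

Now assume \eqref{eq:equal}. Then $N_1$ is integrable, and Lemma \ref{lem:verif} forces
\begin{equation}\label{eq:Nmart}
N_\kappa=\E[N_1|\F_\kappa]\qquad\text{for every stopping time }\kappa\le1 .
\end{equation}

\emph{Step 1: the equation holds before $\zeta$.} For $t\le\zeta_k$ we have $M_{t-}\in\bar U_k$. So \eqref{eq:ito} holds on $[0,\zeta_k)$, and it holds at $\zeta_k$ because both sides have the same jump there. Since $f(t,\cdot)$ is convex on all of $\R^d$ and has positive definite Hessian at $M_{t-}$, every nonzero jump contributes a strictly positive amount to $\Gamma$, including a jump at $\zeta_k$. Localizing the stochastic integral and using \eqref{eq:Nmart}, we find $\Gamma_{\zeta_k}=0$. Thus $M$ is continuous on $[0,\zeta_k]$ and satisfies \eqref{eq:SDE} there. In particular $\zeta_k<\zeta$.

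\emph{Step 2: $\zeta=1$.} Differentiating $\partial_tf=H(D^2f)$ gives
$$\partial_t\partial_if+\tfrac12\A(D^2f):D^2\partial_if=0 .$$
Hence $Y_t=\nabla f(t,M_t)$ is a continuous local martingale on $[0,\zeta)$. On $\{\zeta<1\}$ we have $M_{\zeta-}\in\partial\Omega_\psi$. By Lemma \ref{lem:steep}, on this event $v\cdot Y_t\to+\infty$ as $t\uparrow\zeta$ for some $v\in\mathbb Q^d$. For each fixed $v$ this has probability zero, as $v\cdot Y$ is a time-changed Brownian motion.

\emph{Step 3: there is no jump at time $1$.} We show that, with $C=C(d)$,
\begin{equation}\label{eq:nojump}
\E|v\cdot(M_1-M_t)|\le C\,\E|v\cdot(M_{1-}-M_t)|\qquad\text{for all }v\in\R^d,\ t<1 .
\end{equation}
Since $M_t\to M_{1-}$ in $L^1$, this implies $M_1=M_{1-}$.

Fix $t<1$ and put $\tau=1-t$. We work under a regular conditional law of $(M_s)_{s\in[t,1]}$ given $\F_t$, with expectation $\E_t$. Almost surely, this is the law of a martingale started at $x=M_t\in\Omega_\psi$. Let $\ell$ be the tangent of $\psi_\tau$ at $x$ and put $\phi=\psi-\ell\ge0$. By \eqref{eq:Nmart} and Steps 1 and 2,
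$$\E_t\phi(M_1)=\E_t\int_t^1\Lambda(a_s)\,ds=:r\in(0,\infty).$$
Jensen's inequality gives $\phi(x)\le r$, so $x$ is an interior point of $S=\{\phi\le2r\}$. By Lemma \ref{lem:vol} and John's theorem, $S-x$ lies in an ellipsoid centred at $0$ of volume at most $C(r/\tau^\theta)^{d+1}$. Linear maps of determinant one do not change rewards, so we may assume that this ellipsoid is a ball. Its radius $b$ satisfies
\begin{equation}\label{eq:b}
b^d\le C(r/\tau^\theta)^{d+1}.
\end{equation}
If $2r<\phi(y)<\infty$, then $x+\frac r{\phi(y)}(y-x)\in S$ by convexity. Therefore $|y-x|\le b(1+\phi(y)/r)$ for all $y$, and
$$\E_t|M_{1-}-x|\le\E_t|M_1-x|\le2b .$$
Removing the jump at time $1$ leaves a martingale with the same reward $r$. Apply \eqref{eq:upper} to it, with an orthonormal basis containing a given unit vector $v$. This gives
$$(r/\tau^\theta)^{d+1}\le Cb^{d-1}\,\E_t|v\cdot(M_{1-}-x)| .$$
Comparing with \eqref{eq:b}, we obtain
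$$\E_t|v\cdot(M_1-x)|\le2b\le C\,\E_t|v\cdot(M_{1-}-x)| .$$
The inequality between the outer terms extends to all $v\in\R^d$ by homogeneity, so it also holds in the original coordinates. Taking expectations proves \eqref{eq:nojump}.
\end{proof}

\subsection{Existence and Duality}
Let $V^*$ be the infimum in Theorem \ref{thm:main}(1). By Lemma \ref{lem:verif} we have $0\le V(\mu,\nu)\le V^*<\infty$.

\begin{proposition}\label{prop:exist}
There is $M\in\M(\mu,\nu)$ with $R(M)=V^*$.
\end{proposition}

\begin{proof}
Take $\xi\sim\mu$, an independent $d$-dimensional Brownian motion $W$, and their augmented filtration. Let $\mathcal Z$ be the set of $Z\in L^1(\F_1)$ with $\E[Z|\F_t]=\xi+\int_0^t\sigma\,dW$ for some symmetric positive semidefinite $\sigma$. This set is convex. It is closed in $L^1$ by martingale representation and the weak type inequality. On $\mathcal Z$ the reward
$$R(Z)=(d+1)\,\E\int_0^1(\det\sigma_t)^{\frac1{d+1}}dt$$
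is concave, and it is $L^1$-continuous by \eqref{eq:cont}.

Let $\mathcal C$ be the set of convex $1$-Lipschitz functions vanishing at $0$. It is convex and compact for locally uniform convergence. Put $\delta(Z)=\max_{\phi\in\mathcal C}(\E\phi(Z)-\nu(\phi))\ge0$. For $k>0$, the function $R(Z)-k\E\phi(Z)+k\nu(\phi)$ is concave in $Z$, and affine and continuous in $\phi$. The minimax theorem \cite{Fan} gives
\begin{equation}\label{eq:minimax}
\sup_{Z\in\mathcal Z}\big(R(Z)-k\delta(Z)\big)=\min_{\phi\in\mathcal C}\,\sup_{Z\in\mathcal Z}\big(R(Z)-k\E\phi(Z)+k\nu(\phi)\big).
\end{equation}
For $\phi\in\mathcal C$ and $\eps>0$, the function $\psi=k\phi+\eps|\cdot|$ is a Lipschitz potential. By Lemma \ref{lem:lip}, the inner supremum is at least $\nu(\psi)-\mu(\psi_1)-\eps\nu(|\cdot|)$. So both sides of \eqref{eq:minimax} are at least $V^*$.

Choose $Z_k\in\mathcal Z$ with $R(Z_k)-k\delta(Z_k)\ge V^*-1/k$. Since $\|Z\|_1\le\nu(|\cdot|)+\delta(Z)$, \eqref{eq:upper} gives $R(Z_k)\le C(1+\delta(Z_k))$. Hence $\delta(Z_k)\to0$. Testing with $\phi=(|\cdot|-m)^+$ shows that $(Z_k)$ is uniformly integrable, so a subsequence converges weakly in $L^1$ to some $Z$. As $\delta$ is convex and continuous, Mazur's lemma yields $Z\in\mathcal Z$, $R(Z)\ge V^*$ and $\delta(Z)=0$.

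Thus the law of $Z$ precedes $\nu$ in convex order. By Strassen's theorem, an extension of the space carries $Z'\sim\nu$ with $\E[Z'|\F_1]=Z$. Put $M_t=\E[Z|\F_t]$ for $t<1$ and $M_1=Z'$, enlarging only the terminal $\sigma$-field. Then $M\in\M(\mu,\nu)$ and $R(M)=R(Z)\ge V^*$.
\end{proof}

\begin{proposition}\label{prop:attain}
If $(\mu,\nu)$ is irreducible, then $\mu(I)=1$ and there is a potential $\psi$ with $\Omega_\psi=I$ such that every maximizer satisfies \eqref{eq:equal}.
\end{proposition}

\begin{proof}
Let $\pi$ be as in the definition of irreducibility. The barycentre of a probability lies in the relative interior of the closed convex hull of its support, so $\mu(I)=1$. Take Lipschitz potentials with $\nu(\psi^n)-\mu(\psi_1^n)\to V^*$. Since $\psi_1^n\le\psi^n$, the numbers $\nu(\psi^n)-\mu(\psi^n)$ are bounded.

\emph{Step 1: normalization.} By Fatou's lemma there are a point $x_0\in I$ and a subsequence along which $\pi_{x_0}(\psi^n)-\psi^n(x_0)\le C$, where $\pi_{x_0}$ has barycentre $x_0$ and $\overline{\operatorname{conv}}\operatorname{supp}\pi_{x_0}=\bar I$. Adding affine functions does not change the dual values, so we may assume
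$$0=\psi^n(x_0)\le\psi^n .$$
Let $y\in I$. The function $v\mapsto\pi_{x_0}\{z:v\cdot(z-y)>0\}$ is positive and lower semicontinuous on the unit sphere, so it is at least some $c(y)>0$. On one of these half-spaces $\psi^n\ge\psi^n(y)$. Hence $\psi^n(y)\le C/c(y)$, and $(\psi^n)$ is pointwise bounded on $I$.

\emph{Step 2: passage to the limit.} A subsequence converges on $I$ to a convex function. Let $\psi$ be its lower semicontinuous convex extension to $\bar I$, with $\psi=\infty$ outside $\bar I$. For $z\in\bar I$ and $0<s<1$ we have $\psi^n(z)\ge\psi^n(x_0+s(z-x_0))$. Letting $n\to\infty$ and then $s\uparrow1$ gives $\liminf_n\psi^n\ge\psi$ on $\bar I$.

Let $M$ be any maximizer and let $p_x$ be the law of $M_1$ given $M_0=x$. The functions $g_n(x)=p_x(\psi^n)-\psi_1^n(x)$ are nonnegative, and $\mu(g_n)\to V^*$. By Fatou's lemma and Lemma \ref{lem:usc},
$$\mu(\liminf_ng_n)\le V^*,\qquad\liminf_ng_n(x)\ge p_x(\psi)-Q_1\psi(x)\quad\mu\text{-a.e.}$$
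So the convex function $Q_1\psi\le\psi$ is finite at some point of $I$, and therefore has an affine minorant. By Lemma \ref{lem:vol}, $\psi$ is a potential. By Theorem \ref{thm:rep}, $Q_1\psi=\psi_1$ on $I$. We conclude that
$$\int\big(p_x(\psi)-\psi_1(x)\big)\,\mu(dx)\le V^*=R(M).$$
The left side of \eqref{eq:equal} minus the right side is nonnegative by Lemma \ref{lem:verif}, and the last display says that its expectation is at most zero. Hence it vanishes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(1) This is Proposition \ref{prop:exist}.

(2) By Propositions \ref{prop:attain} and \ref{prop:eq}, all maximizers are Blaschke martingales with the same potential $\psi$ and initial law $\mu$. So they have the same law. Suppose that $\tilde\psi$ is another potential of the maximizer. By the support theorem for nondegenerate diffusions, the law of $M_t$ has support $\bar\Omega_\psi=\bar\Omega_{\tilde\psi}$ for $0<t<1$. Since $\A$ is injective, $D^2\psi_\tau=D^2\tilde\psi_\tau$ on $I$ for $0<\tau<1$. Letting $\tau\downarrow0$ shows that $\psi$ and $\tilde\psi$ differ by an affine function.

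(3) Put $u(k)=\int(y-k)^+\,(\nu-\mu)(dy)$. The irreducible components $I_j$ are the connected components of $\{u>0\}$. By the decomposition theorem of \cite{BJ}, there are measures $\nu_j$ on $\bar I_j$ such that every martingale coupling transports $\mu_j=\mu|_{I_j}$ to $\nu_j$ and leaves the remaining mass in place. The function $u$ of the pair $(\mu_j,\nu_j)$ is $u1_{I_j}$, and $I_j$ is the interior of the convex hull of $\operatorname{supp}\nu_j$.

The reward is additive over the events $\{M_0\in I_j\}$, so it suffices to treat one normalized pair $(\mu_j,\nu_j)$. For Lipschitz convex $\psi^n$ we have
$$\nu_j(\psi^n)-\mu_j(\psi^n)=\int_{I_j}u\,d(\psi^n)'' .$$
Since $u$ is continuous and positive on $I_j$, this gives the conclusion of Step 1 in the proof of Proposition \ref{prop:attain}, for any $x_0\in I_j$. Step 2 and the argument for (2) apply unchanged.

(4) Let $M$ be the Blaschke martingale. For $\tilde M\in\M(\mu,\nu)$, let $\tilde p_x$ be the law of $\tilde M_1$ given $\tilde M_0=x$. Lemma \ref{lem:verif} gives
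\begin{equation}\label{eq:conv}
R(\tilde M)\le\int\big(\tilde p_x(\psi)-\psi(x)\big)\,\mu(dx)+\mu(\psi-\psi_1).
\end{equation}
By Proposition \ref{prop:eq}, equality holds for $\tilde M=M$. The first integral does not depend on $\tilde M$. Indeed, it equals $\nu(\psi)-\mu(\psi)$ if $\psi\in L^1(\mu)$. If $d=1$, it equals $\int_{\Omega_\psi}u\,d\psi''$ by Tonelli's theorem and the identity
$$\psi(y)-\psi(x)-\psi'_+(x)(y-x)=\int_{\Omega_\psi}\big((y-k)^+-(x-k)^+-1_{k\le x}(y-x)\big)\psi''(dk),$$
valid for $x\in\Omega_\psi$ and $y\in\bar\Omega_\psi$. So $M$ is a maximizer. Any other maximizer gives equality in \eqref{eq:conv}, hence in \eqref{eq:equal}, and so has the law of $M$.

(5) The martingale $h(M)$ has a positive terminal value, so $\inf_th(M_t)>0$ a.s. Since $hT$ is affine, $M'$ is a $\P'$-martingale. The map $M\mapsto M'$ from $\M(\mu,\nu)$ to $\M(\mu',\nu')$ is inverted by $G^{-1}$. By It\^o's formula and $\P'\sim\P$, the covariance density of $M'$ is $DT(M_t)\,a_t\,DT(M_t)^\top$. From $\det DT=h^{-(d+1)}\det G$ we get
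\begin{equation}\label{eq:inv}
h\,\Lambda(DT\,a\,DT^\top)=|\det G|^{\frac1{d+1}}\Lambda(a).
\end{equation}
The density of $\P'$ on $\F_t$ is $h(M_t)$. Therefore $R(M')=|\det G|^{1/(d+1)}R(M)$.
\end{proof}

\subsection{Examples}\label{sec:ex}
Let $\Omega$ be open and convex. Let $f$ be continuous on $[0,1]\times\bar\Omega$ and smooth on $[0,1)\times\Omega$, where it satisfies $D^2f\in\Sy_{++}$ and $\partial_tf=H(D^2f)$. Assume $|f|\le C(1+|x|^p)$ with $p\ge1$, and let $\nu$ live on $\bar\Omega$ and have finite $p$-th moment. Applying \eqref{eq:ito} to $(1-\eps)M+\eps x_0$ with $x_0\in\Omega$ and letting $\eps\downarrow0$ gives
\begin{equation}\label{eq:exver}
R(M)\le\nu(f(1,\cdot))-\mu(f(0,\cdot))\qquad\text{for }M\in\M(\mu,\nu).
\end{equation}
Equality holds if $M$ is continuous, stays in $\Omega$ and has $d[M]=\A(D^2f)\,dt$.

\begin{example}
The translating paraboloid $f=\frac12x\cdot Px+tH(P)$ shows that Brownian motion with any nondegenerate covariance, started from any $\mu$ with finite second moment, is the maximizer between its marginals.
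\end{example}

Further solutions come from hyperbolic affine spheres. If $w<0$ is smooth and convex with $\det D^2w=(-w)^{-(d+2)}$, and $t_*\ge1$, then $f=((d+1)(t_*-t))^\theta w$ solves $\partial_tf=H(D^2f)$, and
\begin{equation}\label{eq:soliton}
\A(D^2f)=\frac{-w\,(D^2w)^{-1}}{(d+1)(t_*-t)} .
\end{equation}

\begin{example}
On $(0,\infty)^d$ take $w=-\sqrt{d+1}\,(x_1\cdots x_d)^{1/(d+1)}$ and $t_*>1$. The matrix \eqref{eq:soliton} has entries $x_ix_j(1+\delta_{ij})/(t_*-t)$. This is a Black--Scholes model in which all exchange rates between $d+1$ assets have the same volatility. For $d=1$ the total variance $2\log\frac{t_*}{t_*-1}$ takes every positive value. So if $\mu$ lives on $(0,\infty)$ and $\nu$ arises from it by an independent lognormal factor of mean one, the maximizer is geometric Brownian motion on a deterministic clock.
\end{example}

\begin{example}
Let $\Omega$ be bounded and $t_*=1$. By \cite{CY} there is a solution $w\in C^\infty(\Omega)\cap C(\bar\Omega)$ vanishing on $\partial\Omega$. Let $M$ start at $x\in\Omega$, have covariance \eqref{eq:soliton}, and be stopped on $\partial\Omega$. Since $f$ vanishes on $\partial\Omega$ and at $t=1$, \eqref{eq:ito} gives $R(M)=-f(0,x)$.

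Let $\psi$ be $0$ on $\bar\Omega$ and $\infty$ elsewhere. By \eqref{eq:exver} and Jensen's inequality, $M$ attains the infimum in Theorem \ref{thm:rep}, so \eqref{eq:equal} holds. Thus $M$ is a Blaschke martingale and the unique maximizer between its marginals. Moreover $M_1$ is a.s.\ an extreme point of $\bar\Omega$, since otherwise a terminal jump could be added without violating \eqref{eq:equal}. For $\Omega=(0,1)$ we obtain $dM=\sqrt{2/(1-t)}\,M(1-M)\,dW$, the optimizer of \cite{BZ}.
\end{example}

\section{Numeraire Invariant Rewards}\label{sec:rigid}

We call $L$ \emph{admissible} on the open convex set $U$ if it is smooth on $U\times\Sy_{++}$ with negative definite Hessian in $a$. A function $D^2f(x):a+\ell(x)$, with $f$ smooth and $\ell$ affine, is called \emph{null}.

\subsection{Monotone Models}

\begin{definition}\label{def:model}
A \emph{model} on an open set $O\subseteq\R\times U$ is a smooth map $(\rho,a):O\to(0,\infty)\times\Sy_{++}$ with
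\begin{equation}\label{eq:FP}
\partial_t\rho=\tfrac12\sum_{i,j}\partial_i\partial_j(\rho a_{ij}).
\end{equation}
A \emph{competitor in} $O'\subseteq O$ is a model $(\tilde\rho,\tilde a)$ which agrees with $(\rho,a)$ outside a compact subset of $O'$. The model is \emph{$L$-monotone} if every point of $O$ has a neighbourhood $O'$ such that $\iint\big(\tilde\rho L(x,\tilde a)-\rho L(x,a)\big)\,dx\,dt\le0$ for all competitors in $O'$.
\end{definition}

The proof of Theorem \ref{thm:rigid} uses two lemmas. The first describes monotonicity by differential equations. The second recovers the reward from its monotone models.

\begin{lemma}\label{lem:EL}
Let $L$ be admissible. Along a model put $P=2\partial_aL(x,a)$ and $e=L(x,a)-\frac12a:P$. The model is $L$-monotone if and only if
\begin{equation}\label{eq:EL}
\partial_kP_{ij}=\partial_jP_{ik}\quad\text{for all }i,j,k,\qquad\partial_tP=D^2e .
\end{equation}
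\end{lemma}

\begin{proof}
In the variables $\rho$ and $m=\rho a$, equation \eqref{eq:FP} is linear, and the first variation of the reward is $\iint(e\,\delta\rho+\frac12P:\delta m)$. For a monotone model it vanishes on all smooth solutions $(\delta\rho,\delta m)$ with small compact support. Take $\delta\rho=0$ and let $\delta m$ be the symmetric part of $\partial_k\chi\,E_{ij}-\partial_j\chi\,E_{ik}$, where $\chi$ is a test function and $E_{ij}$ are the matrix units. This gives the first equation. The second comes from $\delta\rho=\frac12\sum\partial_i\partial_j\chi_{ij}$ and $\delta m=\partial_t\chi$, for symmetric matrix valued test functions $\chi$.

Conversely, assume \eqref{eq:EL} on a box in $O$. Then $P=D^2f$ for a smooth $f$, and $\partial_tf-e$ is affine in $x$. Changing $f$ by a function affine in $x$, we get $\partial_tf=e$. By concavity, $L(x,\tilde a)\le\partial_tf+\frac12\tilde a:D^2f$, with equality for $\tilde a=a$. So a competitor in the box gains at most
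$$\iint\big((\tilde\rho-\rho)\partial_tf+\tfrac12(\tilde m-m):D^2f\big),$$
which is zero by \eqref{eq:FP}.
\end{proof}

\begin{lemma}\label{lem:inverse}
Let $L,L'$ be admissible on $U$, and suppose that every $L$-monotone model is $L'$-monotone. Then $L'-\lambda L$ is null for some $\lambda>0$.
\end{lemma}

The proof is a local computation and is given in the appendix.

\subsection{Transformations of Monotone Models}
Let $G$ be a change of numeraire. The set $U_G=\{x\in U:h(x)>0,\ T(x)\in U\}$ is open and convex. The image of a model on a subset of $\R\times U_G$ is defined by
$$\rho'(t,\cdot)\,dx'=T_*\big(h\,\rho(t,\cdot)\,dx\big),\qquad a'(t,T(x))=DT(x)\,a(t,x)\,DT(x)^\top .$$
Theorem \ref{thm:rigid} refers to this action. Since $h$ and $hT$ are affine,
\begin{equation}\label{eq:hess}
D^2(h\cdot f\circ T)=h\,DT^\top(D^2f\circ T)\,DT .
\end{equation}
Using this in the weak form of \eqref{eq:FP} shows that the image is a model, and that competitors correspond to competitors. Put
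$$L^G(x,a)=h(x)\,L\big(T(x),DT(x)\,a\,DT(x)^\top\big).$$
Then $L^G$ is admissible on $U_G$, and the image of a model is $L$-monotone if and only if the model is $L^G$-monotone. This is the continuous time counterpart of the transformation of costs in \cite{HS}. We have $(L^G)^{G'}=L^{GG'}$ where both sides are defined. By \eqref{eq:hess}, $N^G$ is null if $N$ is.

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
Suppose that $L-c\Lambda$ is null. By \eqref{eq:inv}, $L^G$ is a positive multiple of $L$ plus a null function. Hence \eqref{eq:EL} is the same condition for $L$ and $L^G$, which proves sufficiency.

For necessity we may assume $0\in U$. By Lemma \ref{lem:inverse}, for $G$ near the identity there is $\lambda(G)>0$ such that
\begin{equation}\label{eq:char}
L^G-\lambda(G)L\quad\text{is null on }U_G .
\end{equation}
Comparing Hessians in $a$ at one point shows that $\lambda$ is smooth, and that $\lambda(GG')=\lambda(G)\lambda(G')$ near the identity. Traceless matrices are sums of commutators, so the differential of $\lambda$ at the identity is a multiple of the trace. Thus $\lambda$ is a power of the determinant. For $G=r\,\mathrm{Id}$ we have $L^G=rL$, and so $\lambda(G)=(\det G)^{1/(d+1)}$.

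We now use \eqref{eq:char} with $h=1$ and $T$ affine. Translations show that $\partial_a^2L$ does not depend on $x$. So
$$L(x,a)=F(a)+S(x):a+g(x)$$
with $S$ symmetric. Dilations $T(x)=rx$ show that $D^2F$ is homogeneous of degree $q-2$, where $q=\frac d{2d+2}$. Hence $a:DF-qF$ is affine. As $q\notin\{0,1\}$, we can move an affine part of $F$ into $S$ and $g$ and assume that $F$ is homogeneous of degree $q$.

For a matrix $E$ near the identity, $F(EaE^\top)-(\det E)^{1/(d+1)}F(a)$ is affine by \eqref{eq:char} and homogeneous of degree $q$, so it vanishes. Such matrices generate all matrices of positive determinant. Therefore $F=c\Lambda$, and $c>0$ by admissibility.

By \eqref{eq:inv}, the remainder $S(x):a+g(x)$ also satisfies \eqref{eq:char}. Translations show that $D^2g$ and $\omega_{ijk}=\partial_kS_{ij}-\partial_jS_{ik}$ are constant. Dilations then give $r^2D^2g=r^{2q}D^2g$ and $r^3\omega=r^{2q}\omega$ for $r$ near $1$. So both vanish. As $U$ is convex, $g$ is affine and $S$ is a Hessian.
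\end{proof}

\section{Towards Reducible Marginals}\label{sec:open}

For $d\ge2$, Theorem \ref{thm:main} has two restrictions. First, uniqueness cannot hold for all pairs: if $\nu$ lives on a hyperplane, every martingale in $\M(\mu,\nu)$ has reward zero. On a $k$-dimensional component of the paving of \cite{DT} one should use the $k$-dimensional reward. We do not know whether these problems can be combined into a numeraire invariant selection when components share mass on their boundaries.

Second, part (4) assumes $\psi\in L^1(\mu)$. Bass martingales can fail to be optimal in dimension $d\ge2$, even for irreducible marginals \cite{BHP}. We do not know whether the same happens for Blaschke martingales.

\appendix
\section{Proof of Lemma \ref{lem:inverse}}

\begin{proof}
We first construct enough monotone models. The map $(x,a)\mapsto(x,2\partial_aL(x,a))$ is a diffeomorphism onto an open set with connected $x$-sections. On this set define $H_L(x,P)=L(x,a)-\frac12a:P$, so that $\partial_PH_L=-a/2$. Fix a point $(x_0,P_0)$ of the set and a cubic polynomial $f_0$ with $D^2f_0(x_0)=P_0$.

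The equation $\partial_tf=H_L(x,D^2f)$ is parabolic backwards in time. Cutting off away from $(x_0,P_0)$ turns it into a smooth uniformly parabolic problem on a torus. Short time existence therefore gives a smooth solution on $(-\delta,0]\times B$ with $f(0,\cdot)=f_0$, where $B$ is a ball around $x_0$. Define $a(t,x)$ by $2\partial_aL(x,a)=D^2f$. Let $\rho$ be a positive solution of the linear parabolic equation \eqref{eq:FP} on a smaller cylinder of the same form. By Lemma \ref{lem:EL}, this model is $L$-monotone for $t<0$, hence $L'$-monotone. By continuity, \eqref{eq:EL} holds at $(0,x_0)$ both for $(P,e)$ and for the corresponding quantities $(P',e')$ of $L'$. Here $\partial_kP_{ij}(0,x_0)=\partial_i\partial_j\partial_kf_0$ is an arbitrary symmetric tensor.

\emph{The case $d=1$.} As functions of $(x,a)$ we have $\partial_ae=-\frac a2\partial_aP>0$. So \eqref{eq:EL} is equivalent to
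$$\partial_te+\tfrac a2\partial_x^2e=0,$$
and we can write $e'=\Phi(x,e)$ with $\Phi$ smooth on a connected open set. The equations for $e$ and $e'$ give
$$\Phi_{xx}+2\Phi_{xe}\,\partial_xe+\Phi_{ee}(\partial_xe)^2=0 .$$
The value $\partial_xe(0,x_0)$ is arbitrary, so $\Phi=\lambda e+\ell(x)$ with $\ell$ affine. Then $N=L'-\lambda L-\ell$ satisfies $N=a\,\partial_aN$. Thus $N$ is linear in $a$, and hence null.

\emph{The case $d\ge2$.} Write $P'=\Phi(x,P)$. The first equation in \eqref{eq:EL} says that
$$\partial_{x_k}\Phi_{ij}+\big(D_P\Phi[\partial_kP]\big)_{ij}$$
is symmetric in $j,k$. Taking the zero tensor shows that $\partial_{x_k}\Phi_{ij}$ is symmetric in $j,k$. Taking $\partial_kP_{ij}=v_iv_jv_k$ then shows that every row of the symmetric matrix $D_P\Phi[vv^\top]$ is a multiple of $v$. So $D_P\Phi[vv^\top]=\lambda_v\,vv^\top$. Apply $D_P\Phi$ to
$$(v+w)(v+w)^\top+(v-w)(v-w)^\top=2vv^\top+2ww^\top$$
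with $v,w$ linearly independent. Comparing coefficients gives $\lambda_v=\lambda_w$. Hence $D_P\Phi=\lambda(x,P)\,\mathrm{Id}$.

The variable $P$ ranges over a space of dimension at least two, so equality of mixed partial derivatives forces $\lambda=\lambda(x)$. Thus $\Phi=\lambda(x)P+S(x)$. Now $\partial_k\lambda\,P_{ij}+\partial_kS_{ij}$ is symmetric in $j,k$ for an open set of $P$, hence for all symmetric $P$. The choice $P=0$ shows that $S$ is a Hessian. The choice $P=\mathrm{Id}$ and $i=j\ne k$ shows that $\lambda$ is constant. It follows that
$$L'-\lambda L=\tfrac12S(x):a+g(x),\qquad e'=\lambda e+g(x).$$
The second equation in \eqref{eq:EL} gives $D^2g=0$, so $L'-\lambda L$ is null.

In both cases $\lambda>0$, because $L$ and $L'$ have negative definite Hessians in $a$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGLM} L.~Alvarez, F.~Guichard, P.-L.~Lions, and J.-M.~Morel. Axioms and fundamental equations of image processing. \emph{Arch. Rational Mech. Anal.} 123, 1993.

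\bibitem{An} B.~Andrews. Contraction of convex hypersurfaces by their affine normal. \emph{J. Differential Geom.} 43, 1996.

\bibitem{BBHK} J.~Backhoff-Veraguas, M.~Beiglb\"ock, M.~Huesmann, and S.~K\"allblad. Martingale Benamou--Brenier: a probabilistic perspective. \emph{Ann. Probab.} 48, 2020.

\bibitem{BBST} J.~Backhoff-Veraguas, M.~Beiglb\"ock, W.~Schachermayer, and B.~Tschiderer. Existence of Bass martingales and the martingale Benamou--Brenier problem in $\R^d$. arXiv:2306.11019.

\bibitem{BLO} J.~Backhoff, G.~Loeper, and J.~Ob\l\'oj. Geometric martingale Benamou--Brenier transport and geometric Bass martingales. arXiv:2406.04016.

\bibitem{BZ} J.~Backhoff-Veraguas and X.~Zhang. Specific Wasserstein divergence between continuous martingales. arXiv:2404.19672.

\bibitem{BHP} M.~Beiglb\"ock, M.~Hasenbichler, and G.~Pammer. Bass martingales need not stretch. arXiv:2611.06758.

\bibitem{BJ} M.~Beiglb\"ock and N.~Juillet. On a problem of optimal transport under marginal martingale constraints. \emph{Ann. Probab.} 44, 2016.

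\bibitem{BNT} M.~Beiglb\"ock, M.~Nutz, and N.~Touzi. Complete duality for martingale optimal transport on the line. \emph{Ann. Probab.} 45, 2017.

\bibitem{BPR} M.~Beiglb\"ock, G.~Pammer, and L.~Riess. Change of numeraire for weak martingale transport. arXiv:2406.07523.

\bibitem{Bu} D.~L.~Burkholder. Martingale transforms. \emph{Ann. Math. Statist.} 37, 1966.

\bibitem{CLM} L.~Campi, I.~Laachir, and C.~Martini. Change of numeraire in the two-marginals martingale transport problem. \emph{Finance Stoch.} 21, 2017.

\bibitem{CY} S.-Y.~Cheng and S.-T.~Yau. On the regularity of the Monge--Amp\`ere equation $\det(\partial^2u/\partial x_i\partial x_j)=F(x,u)$. \emph{Comm. Pure Appl. Math.} 30, 1977.

\bibitem{Chow} B.~Chow. Deforming convex hypersurfaces by the $n$th root of the Gaussian curvature. \emph{J. Differential Geom.} 22, 1985.

\bibitem{DT} H.~De~March and N.~Touzi. Irreducible convex paving for decomposition of multidimensional martingale transport plans. \emph{Ann. Probab.} 47, 2019.

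\bibitem{Fan} K.~Fan. Minimax theorems. \emph{Proc. Nat. Acad. Sci. U.S.A.} 39, 1953.

\bibitem{Ga} B.~Gaveau. M\'ethodes de contr\^ole optimal en analyse complexe. I. R\'esolution d'\'equations de Monge Amp\`ere. \emph{J. Funct. Anal.} 25, 1977.

\bibitem{HS} M.~Huesmann and F.~Stebegg. Monotonicity preserving transformations of MOT and SEP. \emph{Stochastic Process. Appl.} 128, 2018. arXiv:1609.04084.

\bibitem{HT} M.~Huesmann and D.~Trevisan. A Benamou--Brenier formulation of martingale optimal transport. \emph{Bernoulli} 25, 2019.

\bibitem{LT1} J.~Loftin and M.-P.~Tsui. Ancient solutions of the affine normal flow. \emph{J. Differential Geom.} 78:113--162, 2008.

\bibitem{LT2} J.~Loftin and M.-P.~Tsui. Limits of solutions to a parabolic Monge--Amp\`ere equation. arXiv:0802.0208.

\bibitem{ST} G.~Sapiro and A.~Tannenbaum. On affine plane curve evolution. \emph{J. Funct. Anal.} 119, 1994.

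\bibitem{SoTo} H.~M.~Soner and N.~Touzi. A stochastic representation for mean curvature type geometric flows. \emph{Ann. Probab.} 31, 2003.

\bibitem{TT} X.~Tan and N.~Touzi. Optimal transportation under controlled stochastic dynamics. \emph{Ann. Probab.} 41, 2013.

\end{thebibliography}

\end{document}
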